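\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathbf W}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{He}}
\allowdisplaybreaks

\title{When Is Data Shapley Asymptotically Normal?\\
Sharp Thresholds and Valid Inference under Validation Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data Shapley is commonly computed by training a classifier on subsets of $n$ points and measuring its accuracy on $m$ validation points. This utility is discontinuous in the model, and existing limit theorems do not cover it. This paper determines the sampling distribution of the exact value for regular classifiers, including linear and kernel logistic regression, without a stability assumption. Given the validation set, the value is asymptotically normal if and only if $m\ll\sqrt n$ or $m\gg n^{3/2}/\log^2 n$. Normality therefore fails for every proportional split of the data. Between the thresholds, resampling the training set reveals only the fraction $1-2\sqrt2/\pi\approx10\%$ of the total variance, whatever the learner and the distribution. When both sets are resampled, the value is normal for all $m\gg\sqrt n$, and we construct asymptotically exact confidence intervals. For $m\ll\sqrt n$, two independent valuations differ by a Cauchy variable whose scale does not decrease with $m$.
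\end{abstract}

\section{Introduction}

A data market needs a number that says what a training point is worth, and both parties to a trade need to know how far that number can be trusted. The best-known choice is Data Shapley \citep{gz,jia}, which averages the contribution of a point to model performance over coalitions of the other points. In the standard implementation, performance means the accuracy of a classifier, often logistic regression, on held-out data. The value of a point thus depends on two random samples: the other $n-1$ training points and the $m$ validation points.

Wu, Liu, Li, Jia and Chang \citep{wu} proposed to measure the resulting uncertainty by statistical inference. They write Data Shapley as an average of infinite-order U-statistics, hold the utility fixed, and build normal intervals with which a buyer can check a seller's valuation. Their experiments use logistic regression and accuracy. As Section~\ref{sec:related} explains, neither their theory nor later work covers this setting. We therefore ask:
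\textit{(1) When is Data Shapley, computed from validation accuracy, asymptotically normal? (2) How much of its uncertainty comes from each sample? (3) Can a buyer obtain an interval with the correct coverage?}

Table~\ref{tab} summarizes the limit laws. They all come from validation points close to the decision boundary. Such a point makes the training data play, approximately, a weighted voting game. We show that the Shapley value of this game is given by the Mills ratio of the normal distribution. Only about $m/\sqrt n$ validation points lie within $n^{-1/2}$ of the boundary, but they dominate the variance until $m$ reaches $n^{3/2}/\log^2n$.

\begin{table}[ht]
\centering
\caption{Fluctuations of $n$ times the Data Shapley value, and their order.}\label{tab}
\begin{tabular}{lll}
\toprule
Validation size & Training set resampled & Both sets resampled\\
\midrule
$1\ll m\ll\sqrt n$ & normal, $m/\sqrt n$ & Cauchy differences, $1$\\
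$\sqrt n\ll m\ll n^{3/2}/\log^2n$ & not normal, $n^{1/4}/\sqrt m$ & normal, $n^{1/4}/\sqrt m$\\
$m\gg n^{3/2}/\log^2n$ & normal, $\log n/\sqrt n$ & normal, $\log n/\sqrt n$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 gives the inequality that replaces stability. Section 5 states the limit laws and the inference procedure, and Section 6 treats computation. Section 7 returns to data trading, and Section 8 concludes. Proofs are in the appendices.

\section{Related Work and Contribution}\label{sec:related}

Ghorbani et al.\ \citep{gkz} introduced the distributional Shapley value, the expectation of Data Shapley over the other training points. Kwon and Zou \citep{kz} found the asymptotic variance of the contribution of a single small coalition size. Jia and Pei \citep{jp} study the mean and variance of the value when providers contribute random samples.

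The closest work is \citep{wu}. It states a central limit theorem for a Monte Carlo estimator that keeps only coalitions smaller than $n^\gamma$, with $\gamma<1/2$. Two of its hypotheses conflict. Marginal contributions at size $s$ are assumed to be $O(1/s)$, and the variance $\zeta_{1,s}$ of their first projection is assumed to be bounded below. The first condition forces $\zeta_{1,s}=O(s^{-2})$. We adopt the question and the U-statistic viewpoint of \citep{wu}, but do not use its theorems.

Two recent papers treat smooth utilities. Tamine et al.\ \citep{tamine} identify a leading term of order $\log n/n$ for smooth functions of a kernel mean embedding. Liu et al.\ \citep{liu} prove that rescaled values in smooth vector measure games converge at rate $n^{-1/2}$ to a Shapley density, and they give normal intervals for that density. Their rate requires a twice differentiable evaluation function, which excludes accuracy on a finite validation set. Shen et al.\ \citep{shen} study how perturbing validation points shifts data values, and they distinguish boundary points from the others.

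Several of our tools are classical. Normal approximation of the value of a voting game goes back to Owen \citep{owen}, and Hermite limits of symmetric statistics to Rubin and Vitale \citep{rv}. Noise from observations near a boundary is familiar from cube-root asymptotics \citep{kp}. The grouping of coalitions in Eq.~\eqref{eq:layers} appears in \citep{svarm}. Mao and Liu \citep{scale} use it to propagate worst-case Taylor errors of smooth utilities.

Our contributions are the following.
\begin{itemize}
\item We expand the exact Data Shapley value under validation accuracy and compute its variance, including the universal share $1-2\sqrt2/\pi$ (Theorem~\ref{thm:exp}).
\item We give a necessary and sufficient condition for normality given the validation set. Between the thresholds, we also show that no method estimates the sampling law consistently in a locally uniform sense (Theorem~\ref{thm:fixed}).
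\item We find normal and Cauchy limits when both sets are random (Theorem~\ref{thm:both}), and obtain exact asymptotic coverage with polynomially many model fits (Theorems~\ref{thm:ci} and~\ref{thm:mc}).
\end{itemize}

\section{Preliminaries}

The training set $B=(Z_1,\dots,Z_n)$ is i.i.d.\ from $\D$. Independently, the validation set $\W=(W_1,\dots,W_m)$ consists of i.i.d.\ copies of $W=(X,Y)\in\mathcal X\times\{\pm1\}$. Limits are taken as $n\to\infty$ with $m=m_n$, and $x_n\ll y_n$ means $x_n/y_n\to0$. We write $\|\cdot\|$ for the $L^2$ norm over all randomness, $\E_W$ for integration over $W$ alone, and $C$ for constants. The variable $N$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

\subsection{Data Shapley}

A utility is a measurable function of finite samples that ignores their order. We identify a set of indices with the corresponding subsample. By exchangeability it suffices to value $Z_1$.

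\begin{definition}[Data Shapley]
For a utility $V$,
\[
\nu(V)=\nu(Z_1;V,B):=\frac1n\sum_{s=0}^{n-1}\nu_s(V),\qquad
\nu_s(V):=\binom{n-1}{s}^{-1}\sum_{|S|=s,\ 1\notin S}\{V(S\cup\{1\})-V(S)\}.
\]
\end{definition}

The learner maps $S$ to a score $f_S:\mathcal X\to\R$ and predicts $+1$ where $f_S>0$. For $w=(x,y)$, the indicator of a correct prediction and the two accuracies are
\[
v_w(S):=\frac{1-y}2+y\one\{f_S(x)>0\},\qquad V_m:=\frac1m\sum_{j=1}^m v_{W_j},\qquad V_\infty:=\E_Wv_W .
\]
The observed value is $\nu_{n,m}:=\nu(V_m)$. Its mean $\nu_n^*:=\E[\nu_{n,m}\mid Z_1]$ is the distributional Shapley value of $Z_1$ for the population accuracy $V_\infty$. Convergence in law \emph{given $Z_1$} means weak convergence of the conditional law, in probability.

\subsection{U-statistics}

A symmetric square-integrable function of $s$ observations has the Hoeffding decomposition \citep{hoeffding,es}
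\[
f(Z_S)=\E f+\sum_{k=1}^s\ \sum_{A\subseteq S,\,|A|=k}f_k(Z_A),\qquad \Var f=\sum_{k=1}^s\binom sk\|f_k\|^2 .
\]
Each $f_k$ is symmetric and centered in every argument, so terms with different $A$ are orthogonal. A U-statistic with kernel $f$ on $n$ observations has variance at most $(s/n)\Var f$. For centered $h\in L^2(\D)$ we put $G_n(h):=(n-1)^{-1/2}\sum_{i=2}^nh(Z_i)$.

\section{From Utilities to Data Shapley}

Write $TV:=n\nu(V)$. Let $D_sV$ be the average of $V$ over coalitions of size $s$ that contain $1$, minus its average over those that do not. Collecting coalitions of equal size gives
\begin{equation}\label{eq:layers}
TV=V(B)-V(\emptyset)+\sum_{s=1}^{n-1}D_sV .
\end{equation}
A superscript $\circ$ means that the expectation over $Z_2,\dots,Z_n$ has been subtracted. Thus $T^\circ V$ is the fluctuation caused by the other training points.

\begin{lemma}[Transfer inequality]\label{lem:transfer}
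For $1\le s<n$ and every symmetric square-integrable function $f$ of $s$ observations,
\[
\|D_sf\|^2\le\frac{n}{s(n-s)}\Var f,\qquad \|D_s^\circ f\|^2\le\frac2{n-s}\Var f .
\]
\end{lemma}

\begin{remark}
A single point typically moves a fitted score by $O(1/s)$, while asymptotic linearity locates the score only to within $o(s^{-1/2})$. Such an approximation cannot tell whether a point changes a prediction. Lemma~\ref{lem:transfer} shows that this is not needed: an $L^2$ approximation of the utility already controls the Shapley value.
\end{remark}

\section{Asymptotic Distribution and Statistical Inference of Data Shapley}

\subsection{Regular classifiers}

We assume that scores are asymptotically linear, that the margin has a density at zero, and that the population accuracy has a second-order expansion. The model may be infinite-dimensional.

\begin{asmp}[Scores]\label{a1}
There are a set $\mathcal E$ of bounded functions with mean $0$ and variance $1$ under $\D$, compact in the supremum norm, and measurable maps $u(x)\in\R$, $\varsigma(x)>0$, $e_x\in\mathcal E$, with the following property. Uniformly in $x$, the error $\delta_s(x):=f_{\{1,\dots,s\}}(x)/\varsigma(x)-u(x)$ satisfies
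\[
\sqrt s\,\delta_s(x)-\frac1{\sqrt s}\sum_{i=1}^se_x(Z_i)\overset{P}{\to}0,\qquad
\PP(|\delta_s(x)|\ge t)\le C(st^2)^{-3}\quad(0<t\le1).
\]
\end{asmp}

\begin{asmp}[Boundary]\label{a2}
For a finite nonzero measure $\mu$ on $\mathcal E\times\{\pm1\}$, the measures $\epsilon^{-1}\PP\{(u(X)/\epsilon,e_X,Y)\in\cdot\,\}$ converge vaguely to $\rho:=\mathrm{Leb}\otimes\mu$ as $\epsilon\downarrow0$.
\end{asmp}

\begin{asmp}[Population accuracy]\label{a3}
For constants $b_0,b_1$ and square-integrable symmetric kernels $g_1,g_2$, centered in every argument,
\[
V_\infty(\{1,\dots,s\})=b_0+\frac{b_1}s+\frac1s\sum_{i\le s}g_1(Z_i)+\frac1{s^2}\sum_{i<j\le s}g_2(Z_i,Z_j)+o_{L^2}(1/s).
\]
\end{asmp}

\begin{asmp}[Nondegeneracy]\label{a4}
Let $\kappa_z:=g_2(z,\cdot)-g_1$. For $\D$-almost every $z$, both $\omega^2(z):=\int e(z)^2\,d\mu(e,y)$ and $\tau^2(z):=\int\kappa_z^2\,d\D$ are positive.
\end{asmp}

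\begin{proposition}[Logistic regression]\label{prop:logit}
Let training and validation points have the same law. Suppose that $X\in\R^d$ has a $C^1$ density $p$ with compact support $\mathcal X$, and that $\eta(x)=\PP(Y=1\mid X=x)$ is $C^1$ with values in $(0,1)$. Let $f_S=\langle\hat\theta_S,\Psi\rangle$, where $\hat\theta_S$ minimizes
\[
\sum_{(x,y)\in S}\log\big(1+\exp\{-y\langle\theta,\Psi(x)\rangle\}\big)+\tfrac12(\gamma_0+\gamma_1|S|)\,|\theta|^2,\qquad\gamma_0,\gamma_1\ge0,
\]
and is $0$ if there is no unique minimizer. Suppose that either $\Psi(x)=(1,x)$, or $\gamma_1>0$ and $\Psi$ is a nowhere vanishing $C^2$ map into a separable Hilbert space. Suppose that the population score $f_0$ vanishes at some point where $p>0$, and that $\nabla f_0\neq0$ on $\{f_0=0\}\cap\mathcal X$.

Then Assumptions~\ref{a1}--\ref{a3} hold. If $\Psi(x)=(1,x)$, $\gamma_1=0$ and the model is correctly specified, Assumption~\ref{a4} holds too.
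\end{proposition}

Assumptions~\ref{a1}--\ref{a4} are in force from now on.

\subsection{Limit laws}

Let $M$ be the even extension of the Mills ratio,
\[
M(a):=\frac{1-\Phi(|a|)}{\varphi(a)}=\int_0^\infty \exp(-|a|x-x^2/2)\,dx,\qquad c_0:=\int_\R M^2=2\sqrt\pi\log(1+\sqrt2).
\]
The two competing rates are $r_n:=n^{1/4}/\sqrt m$ and $r_n':=\log n/\sqrt n$. Define
\[
\Gamma_n(w):=y\,e_x(Z_1)\,M\big(\sqrt n\,u(x)+G_n(e_x)\big),\quad
\Xi_n:=r_n\sum_{j=1}^m\{\Gamma_n(W_j)-\E_W\Gamma_n(W)\},\quad K_n:=G_n(\kappa_{Z_1}).
\]
Up to $o_P(1)$, the argument of $M$ is the score of the full model at $x$ divided by its standard error.

\begin{theorem}[Expansion and variance]\label{thm:exp}
Uniformly in $m\ge1$,
\begin{equation}\label{eq:exp}
n(\nu_{n,m}-\nu_n^*)=r_n\Xi_n+r_n'K_n+o_{L^2}(r_n+r_n').
\end{equation}
With errors $o_{L^1}(r_n^2+r_n'^2)$,
\begin{align}
n^2\Var(\nu_{n,m}\mid Z_1)&\simeq c_0\,\omega^2(Z_1)\,r_n^2+\tau^2(Z_1)\,r_n'^2=:n^2\sigma_n^2,\label{eq:total}\\
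n^2\,\E[\Var(\nu_{n,m}\mid Z_1,\W)\mid Z_1]&\simeq\Big(1-\frac{2\sqrt2}\pi\Big)c_0\,\omega^2(Z_1)\,r_n^2+\tau^2(Z_1)\,r_n'^2.\label{eq:train}
\end{align}
\end{theorem}

For $m\asymp n$ the standard deviation of Data Shapley is of order $n^{-5/4}$, against $n^{-3/2}\log n$ under population accuracy. Whenever $m\ll n^{3/2}/\log^2n$, the ratio of \eqref{eq:train} to \eqref{eq:total} tends to $1-2\sqrt2/\pi\approx0.0997$. The proof is in Appendix~\ref{app:exp}.

We next hold the utility fixed, as in \citep{wu}. The distance from normality is
\[
\Delta_n:=\inf_{a\in\R,\,\sigma>0}\ \sup_x\Big|\PP(\nu_{n,m}\le x\mid Z_1,\W)-\Phi\Big(\frac{x-a}\sigma\Big)\Big| .
\]
It allows any centering and scaling, including ones that depend on the validation set.

\begin{theorem}[Given the validation set]\label{thm:fixed}
Let $m\to\infty$.
\begin{enumerate}
\item[(a)] $\Delta_n\to0$ in probability if and only if
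\[
\min\Big\{\frac m{\sqrt n},\ \frac{n^{3/2}}{m\log^2n}\Big\}\to0 .
\]
\item[(b)] If $\sqrt n\ll m=O(n^{3/2}/\log^2n)$, then $\lim_{\epsilon\downarrow0}\limsup_n\PP(\Delta_n\le\epsilon)=0$.
\item[(c)] Let $\sqrt n\ll m\ll n^{3/2}/\log^2n$. For bounded centered $h$, let $d\D_{n,h}=(1+h/\sqrt n)\,d\D$. Value $Z_1$ twice with the same $\W$, drawing the other $n-1$ points afresh from $\D_{n,h}$ each time. Let $\mathcal L_{n,h}$ be the law, given $(Z_1,\W)$, of $n/r_n$ times the difference.

There is an $h$ such that no estimator based on $(B,\W)$ is consistent, in bounded-Lipschitz distance, both for $\mathcal L_{n,0}$ when $B\sim\D^n$ and for $\mathcal L_{n,h}$ when $B\sim\D_{n,h}^n$.
\end{enumerate}
\end{theorem}

By part (b), normality fails for typical validation sets. By part (c), neither the bootstrap nor any other method recovers the non-normal law in a way that survives $n^{-1/2}$ perturbations of $\D$. The picture changes when the validation set is treated as random.

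\begin{theorem}[Both sets random]\label{thm:both}
The following limits hold in law given $Z_1$.
\begin{enumerate}
\item[(a)] If $m\gg\sqrt n$, then $(\nu_{n,m}-\nu_n^*)/\sigma_n\overset d\to\mathcal N(0,1)$.
\item[(b)] Let $1\ll m\ll\sqrt n$. Let $\nu'_{n,m}$ be the value of $Z_1$ for an independent validation set, with the other training points either kept or redrawn. Then $n(\nu_{n,m}-\nu'_{n,m})$ converges to the centered Cauchy law with scale $2\pi\int|e(Z_1)|\,d\mu(e,y)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:fixed} and~\ref{thm:both} are proved in Appendix~\ref{app:laws}.

\subsection{Inference procedure}

The variance $\sigma_n^2$ can be estimated from Shapley values alone, without knowing $u$, $e_x$ or $\mu$.
\begin{itemize}
\item \emph{Validation part.} By linearity, $\nu_{n,m}$ is the mean of $\nu(v_{W_1}),\dots,\nu(v_{W_m})$. Let $S_{\rm val}^2$ be their sample variance.
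\item \emph{Training part.} Take $J$ disjoint blocks of $b-1$ points from $Z_2,\dots,Z_n$. Add $Z_1$ to each block and compute its value there under $V_m$. Let $S_{\rm tr}^2$ be the sample variance of these $J$ values. This is subsampling \citep{pr}, with the rate supplied by Theorem~\ref{thm:exp}.
\item \emph{Interval.} Report $\nu_{n,m}\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma$, where
\[
\hat\sigma^2:=\frac{S^2_{\rm val}}m+\frac{b^3\log^2n}{n^3\log^2b}\,S_{\rm tr}^2 .
\]
\end{itemize}

\begin{theorem}[Coverage]\label{thm:ci}
Let $m\gg\sqrt n$ and $b,J\to\infty$, with $b\le n^{1/3}$ and $Jb\le n$. Then $\hat\sigma/\sigma_n\to1$ in probability, and the interval covers $\nu_n^*$ with probability tending to $1-\alpha$.
\end{theorem}

The same interval is valid on both sides of the upper threshold, so the user need not know which side applies. The proof is in Appendix~\ref{app:ci}.

\begin{remark}
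Between the thresholds, the $95\%$ interval also covers the fixed-utility target $\E[\nu_{n,m}\mid Z_1,\W]$ of \citep{wu}, on average over validation sets. By \eqref{eq:train} and Chebyshev's inequality, its asymptotic coverage is at least $1-0.0997/1.96^2>0.97$.
\end{remark}

\section{Estimating Algorithms}

\subsection{Shared Monte Carlo}

We use the unbiased KernelSHAP estimator \citep{cl,shapiq}. Let $H=\sum_{s=1}^{n-1}1/s$. Draw independent coalitions $S_1,\dots,S_L$ by choosing a size $1\le s<n$ with probability $n/\{2Hs(n-s)\}$, and then a uniform subset of that size. Put
\[
\hat\nu(V):=\frac{V(B)-V(\emptyset)}n+\frac{2H}L\sum_{l=1}^L\Big(\one\{1\in S_l\}-\frac{|S_l|}n\Big)\{V(S_l)-V(B)\}.
\]

\begin{theorem}\label{thm:mc}
If $L\gg m\sqrt n\log^2n$, Theorem~\ref{thm:ci} remains true with $\hat\nu(V_m)$ and $\hat\nu(v_{W_j})$ in place of $\nu_{n,m}$ and $\nu(v_{W_j})$.
\end{theorem}

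The same $L$ fits serve all training and validation points. The blocks cost another $J2^b$ fits per training point, where $J$ and $b$ may grow arbitrarily slowly. For $m\asymp n$, all $n$ intervals therefore take $n^{3/2+o(1)}$ fits.

\subsection{Truncation and extrapolation}

Most of the validation noise enters through large coalitions. If the goal is $\nu_n^*$, it helps to discard them, as in \citep{wu}, and to extrapolate their contribution. Let $\bar T_k:=\sum_{s=0}^{k-1}\nu_s(V_m)$.

\begin{proposition}\label{prop:extra}
For some $g_0\in L^2(\D)$, $n\nu_n^*=g_1(Z_1)\log n+g_0(Z_1)+O_{L^2}(n^{-1/2})$. If $2\le m=O(n)$ and $k=\lceil m^{2/3}\rceil$, then
\[
\big\|\bar T_k+\log_2(n/k)\,(\bar T_{2k}-\bar T_k)-n\nu_n^*\big\|=O(m^{-1/3}\log n).
\]
\end{proposition}

This error is $o(r_n)$, so the estimator is more accurate than the exact Data Shapley value. The error tends to zero as soon as $m\gg\log^3n$. Both results of this section are proved in Appendix~\ref{app:ci}.

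\section{Case Study}

Consider the trading scenario of \citep{wu}. An honest seller reports the value of a point. A buyer values the same point with her own training and validation sets, which have the same sizes and distributions as the seller's. She rejects the report if the two values differ by more than $1.96\sqrt2$ standard errors.

Suppose first that $m\asymp n$, and that she measures uncertainty by resampling training data only. Even if she is told the variance \eqref{eq:train} exactly, Theorem~\ref{thm:both}(a) shows that she accepts with limiting probability
\[
2\Phi\Big(1.96\sqrt{1-2\sqrt2/\pi}\Big)-1\approx0.46 .
\]
Her nominal $5\%$ test rejects more than half of all honest reports. With the standard error $\hat\sigma$, the rejection probability tends to $5\%$.

Suppose next that $1\ll m\ll\sqrt n$. The two parties then disagree by a Cauchy variable of order $1/n$, and enlarging both validation sets within this range does not help. For correctly specified logistic regression $g_1=0$ (Appendix~\ref{app:logit}), so $\nu_n^*=O_P(1/n)$. The disagreement is then at least of the order of the value itself.

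\section{Conclusion}

Under validation accuracy, the distribution of Data Shapley changes at $m\asymp\sqrt n$ and at $m\asymp n^{3/2}/\log^2n$. Proportional splits lie between these thresholds. There, conditioning on the validation set destroys normality and hides nine tenths of the variance, while accounting for both samples gives valid intervals. Our results are asymptotic, concern a randomly drawn training point, and cover binary classifiers with root-$n$ scores. Finite-sample coverage, multiclass problems and growing dimension remain open.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:transfer}}

Let $a_k=\prod_{j=1}^{k-1}\frac{s-j}{n-j}$ and $|A|=k$. If $1\in A$, then $A$ lies in a fraction $a_k$ of the size-$s$ coalitions containing $1$. If $1\notin A$, it lies in a fraction $a_k(s-k)/(n-k)$ of these, and in a fraction $a_ks/(n-k)$ of the others. Hence
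\begin{equation}\label{eq:Ds}
D_sf=\sum_{k=1}^sa_k\Big\{\sum_{|A|=k,\,1\in A}f_k(Z_A)-\frac k{n-k}\sum_{|A|=k,\,1\notin A}f_k(Z_A)\Big\}.
\end{equation}
The terms are orthogonal, and the $k$th has squared norm
\[
a_k^2\binom{n-1}{k-1}\frac n{n-k}\|f_k\|^2=\chi_k\binom sk\|f_k\|^2,\qquad
\chi_k=\frac{n\,k\pi_k}{s(n-1)},\quad\pi_k=\prod_{j=1}^{k-1}\frac{s-j}{n-1-j}.
\]
With $\pi_{s+1}=0$ we have $(n-s)\pi_k=(n-k)\pi_k-(n-k-1)\pi_{k+1}$. Telescoping gives $\sum_{k\ge1}\pi_k=\frac{n-1}{n-s}$, and so $\sum_{k\ge2}\pi_k=\frac{s-1}{n-s}$. Since $\pi_k$ is nonincreasing, $k\pi_k\le\frac{n-1}{n-s}$. This proves the first inequality.

For $k\ge2$ we also have $k\pi_k\le2(k-1)\pi_k\le\frac{2(s-1)}{n-s}$, so $\chi_k\le2/(n-s)$. Centering removes only the term $f_1(Z_1)$, which replaces $\chi_1$ by $1/\{s(n-1)\}\le 2/(n-s)$. This proves the second inequality.\qed

\medskip
Write $\mathrm{sd}_s(V)$ for the standard deviation of $V(\{1,\dots,s\})$. By \eqref{eq:layers},
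\begin{equation}\label{eq:sum}
\|T^\circ V\|\le\sum_{s=1}^n\frac{2\,\mathrm{sd}_s(V)}{\sqrt{n-s+1}} .
\end{equation}

\section{The Value for One Validation Point}

In this appendix $w=(x,y)$ is deterministic and may vary with $n$. We write $u=u(x)$ and $e=e_x$. Since $\mathcal E$ is uniformly bounded, the central limit theorem and convergence of all moments hold along every sequence in $\mathcal E$. Put
\[
q_{t,b}(g):=\frac1{\sqrt{1-t}}\,\varphi\Big(\frac{b+\sqrt t\,g}{\sqrt{1-t}}\Big).
\]

\begin{lemma}\label{lem:layer}
If $s\to\infty$, $s/n\to t\in[0,1)$ and $\sqrt s\,u\to b\in\R$, then
\[
\big\|\sqrt s\,D_sv_w-y\,e(Z_1)\,q_{t,b}(G_n(e))\big\|\to0 .
\]
If $t=0$, then also $\|\sqrt n\,D_s^\circ v_w-y\,e(Z_1)\varphi'(b)G_n(e)\|\to0$.
\end{lemma}

\begin{proof}
Since $D_s$ annihilates constants, we may take $y=1$. For $|S|=s$ let
\[
h_{k,s}=k!\,s^{-k/2}\sum_{A\subseteq S,\,|A|=k}\ \prod_{i\in A}e(Z_i),\qquad p_j=s^{-j/2}\sum_{i\in S}e(Z_i)^j .
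\]
Newton's identities say that $\sum_kh_{k,s}x^k/k!=\exp\{\sum_j(-1)^{j-1}p_jx^j/j\}$ as formal series. In every $L^r$, $p_1$ is bounded, $p_2\to1$, and $p_j\to0$ for $j\ge3$. Therefore
\begin{equation}\label{eq:herm}
\|h_{k,s}-\He_k(p_1)\|\to0,
\end{equation}
where $\He_k$ is the monic Hermite polynomial.

The function $\one\{b+g>0\}$ has Hermite series $\sum_k\beta_k\He_k(g)$, with $\beta_k=\varphi^{(k-1)}(b)/k!$ for $k\ge1$. By Assumption~\ref{a1}, $(v_w(S),p_1)\overset d\to(\one\{b+N>0\},N)$. Hence, for fixed $J$,
\[
\Big\|v_w(S)-\sum_{k\le J}\beta_kh_{k,s}\Big\|\to\epsilon_J,\qquad\text{where }\epsilon_J\to0\text{ as }J\to\infty .
\]
By Lemma~\ref{lem:transfer}, the operators $\sqrt sD_s$ and $\sqrt nD_s^\circ$ have bounded norms. Replacing $v_w$ by this finite sum thus costs $O(\epsilon_J)$ in both claims.

Let $h'_k$ be $h_{k,n-1}$ evaluated at $Z_2,\dots,Z_n$. For fixed $k\ge1$, \eqref{eq:Ds} gives
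\begin{equation}\label{eq:Dh}
\sqrt s\,D_sh_{k,s}=k\,a_k\Big(\frac{n-1}s\Big)^{(k-1)/2}\Big\{e(Z_1)h'_{k-1}-\frac{\sqrt{n-1}}{n-k}\,h_k'\Big\}.
\end{equation}
The factor before the braces is $(1+o(1))\,k(s/n)^{(k-1)/2}$. By \eqref{eq:herm}, the image of the finite sum is
\[
e(Z_1)\sum_{j<J}\frac{t^{j/2}\varphi^{(j)}(b)}{j!}\He_j(G_n(e))+o_{L^2}(1).
\]
Since $\E q_{t,b}(N)=\varphi(b)$, differentiation in $b$ gives $\E q_{t,b}^{(j)}(N)=t^{j/2}\varphi^{(j)}(b)$. The polynomial above is therefore a partial sum of the Hermite series of $q_{t,b}$. Letting $n\to\infty$ and then $J\to\infty$ proves the first claim.

For $t=0$, center \eqref{eq:Dh} and multiply by $\sqrt{n/s}$. The result is $O_{L^2}(s^{-1/2})$ for $k=1$, is $2e(Z_1)G_n(e)+o_{L^2}(1)$ for $k=2$, and is $O_{L^2}(\sqrt{s/n})$ for $k\ge3$. As $2\beta_2=\varphi'(b)$, the second claim follows.
\end{proof}

Let $\ell=\ell(w):=\min\{\sqrt n,\max(1,1/|u|)\}$.

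\begin{lemma}\label{lem:point}
\begin{enumerate}
\item[(a)] For all $w$ and $n$, $\|Tv_w\|\le C\ell$ and $\|T^\circ v_w\|\le C\ell^2/\sqrt n$.
\item[(b)] If $\sqrt n\,u$ is bounded, then $\|n^{-1/2}Tv_w-\Gamma_n(w)\|\to0$.
\item[(c)] If $u\to0$ and $\sqrt n|u|\to\infty$, then
\[
\big\||u|\,Tv_w-y\,e(Z_1)\big\|\to0,\qquad\big\|\sqrt n\,u|u|\,T^\circ v_w+y\,e(Z_1)G_n(e)\big\|\to0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The prediction agrees with the sign of $u$ unless $|\delta_s(x)|\ge\min(|u|,1)$. Assumption~\ref{a1} gives
\begin{equation}\label{eq:sd}
\mathrm{sd}_s(v_w)\le C(1+s/\ell^2)^{-3/2},\qquad s\le n .
\end{equation}
Apply Lemma~\ref{lem:transfer} and \eqref{eq:sum}. Sizes $s\le n/2$ contribute $O(\ell)$ to $\|Tv_w\|$ and $O(\ell^2/\sqrt n)$ to $\|T^\circ v_w\|$. Larger sizes contribute $O(\ell^3/n)$ to each. The term $v_w(B)-v_w(\emptyset)$ adds at most $1$ to the first norm. Now use $1\le\ell\le\sqrt n$.

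(b) Pass to a subsequence with $\sqrt nu\to a$. With $D_n:=0$,
\[
n^{-1/2}Tv_w=\int_0^1\sqrt n\,D_{\lceil nt\rceil}v_w\,dt+O(n^{-1/2}).
\]
For each $t\in(0,1)$, Lemma~\ref{lem:layer} shows that the integrand differs from $y\,e(Z_1)t^{-1/2}q_{t,a\sqrt t}(G_n(e))$ by $o_{L^2}(1)$. Both have norm at most $C\{t(1-t)\}^{-1/2}$, so dominated convergence applies. The substitution $r=\sqrt{t/(1-t)}$ gives
\begin{equation}\label{eq:mills}
\int_0^1t^{-1/2}q_{t,a\sqrt t}(g)\,dt=\int_\R\frac{\varphi((a+g)r)}{1+r^2}\,dr=\sqrt{\frac\pi2}\;\E\exp(-|a+g||N|)=M(a+g).
\end{equation}
The middle equality uses the characteristic functions of the normal and Cauchy laws. Since $M$ is Lipschitz, we may replace $a$ by $\sqrt nu$.

(c) Now $\ell=1/|u|$ satisfies $1\ll\ell\ll\sqrt n$. By the proof of (a), only the layers $s\le n/2$ matter. Write their sums as integrals over $r>0$, with $s=\lceil r/u^2\rceil$:
\[
|u|\sum_sD_sv_w=\int|u|^{-1}D_sv_w\,dr,\qquad \sqrt n\,u^2\sum_sD_s^\circ v_w=\int\sqrt n\,D^\circ_sv_w\,dr .
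\]
By Lemma~\ref{lem:transfer} and \eqref{eq:sd}, the integrands have norms at most $Cr^{-1/2}(1+r)^{-3/2}$ and $C(1+r)^{-3/2}$. On a subsequence where $u$ has constant sign, apply Lemma~\ref{lem:layer} with $t=0$ and $b=\operatorname{sign}(u)\sqrt r$. The claims follow from dominated convergence and
\[
\int_0^\infty r^{-1/2}\varphi(\sqrt r)\,dr=1,\qquad\int_0^\infty\varphi'(\sqrt r)\,dr=-1 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\paragraph{Validation term.}
Assumption~\ref{a2} implies $\PP(|u(X)|\le\epsilon)\le C\epsilon$. Hence, for $\ell=\ell(W)$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:ell}
\E\ell\le C\log n,\qquad\E\ell^2\le C\sqrt n,\qquad\E\ell^4\le Cn^{3/2},\qquad\E[\ell^2;|u(X)|>\epsilon]\le C/\epsilon .
\end{equation}
Also $M(a+g)\le C(1+|g|)/(1+|a|)$, so
\begin{equation}\label{eq:gam}
\E|\Gamma_n(w)|^k\le C_k\{\ell(w)/\sqrt n\}^k .
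\end{equation}
Lemma~\ref{lem:point}(b) holds along all sequences, hence uniformly on $\{|u|\le A/\sqrt n\}$. This event has probability $O(A/\sqrt n)$. On its complement, Lemma~\ref{lem:point}(a), \eqref{eq:ell} and \eqref{eq:gam} bound the contribution to the next display by $C\sqrt n/A$. Letting $A\to\infty$,
\begin{equation}\label{eq:val}
\|Tv_W-\sqrt n\,\Gamma_n(W)\|^2=o(\sqrt n).
\end{equation}

\paragraph{Population term.}
By \eqref{eq:sum}, the remainder in Assumption~\ref{a3} contributes $o(r_n')$ to $\|T^\circ V_\infty\|$. The grand coalition contributes $O(n^{-1/2})$. By \eqref{eq:Ds}, the explicit terms at size $s<n$ contribute
\[
-\frac{G_n(g_1)}{s\sqrt{n-1}}+\frac{s-1}{s^2}\Big\{\frac{G_n(g_2(Z_1,\cdot))}{\sqrt{n-1}}-\frac2{(n-1)(n-2)}\sum_{2\le i<j\le n}g_2(Z_i,Z_j)\Big\}.
\]
The last term in braces is $O_{L^2}(1/n)$. Summing over $s$ gives $T^\circ V_\infty=r_n'\{K_n+o_{L^2}(1)\}$. By linearity,
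\begin{equation}\label{eq:dec}
n(\nu_{n,m}-\nu_n^*)=\frac1m\sum_{j=1}^m(Tv_{W_j}-\E_WTv_W)+T^\circ V_\infty .
\end{equation}
Given $B$, the summands are i.i.d.\ and centered. By \eqref{eq:val}, replacing $Tv$ by $\sqrt n\,\Gamma_n$ has mean squared error $o(\sqrt n/m)=o(r_n^2)$. This proves \eqref{eq:exp}.

\paragraph{Variances.}
The two terms of \eqref{eq:dec} are orthogonal given $Z_1$, and they remain so after centering over $Z_2,\dots,Z_n$. The mean $\E_W\Gamma_n(W)$ is negligible, because $\sqrt n\|\E_W\Gamma_n(W)\|^2=O(\log^2n/\sqrt n)$. Let $\bar M(a)=\E M(a+N)$. Truncate at $|u|\le A/\sqrt n$ as above, and use Assumption~\ref{a2} and the central limit theorem. This gives, boundedly in $Z_1$,
\begin{align*}
\sqrt n\,\E[\Gamma_n(W)^2\mid Z_1]&\to\omega^2(Z_1)\int\E M(a+N)^2\,da=\omega^2(Z_1)\int M^2,\\
\sqrt n\,\E[\Gamma_n^\circ(W)^2\mid Z_1]&\to\omega^2(Z_1)\Big(\int M^2-\int\bar M^2\Big).
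\end{align*}
It remains to compute the integrals. In polar coordinates,
\[
\int M^2=2\int_0^\infty\!\!\int_0^\infty\frac{\exp\{-(x^2+y^2)/2\}}{x+y}\,dx\,dy=\sqrt{2\pi}\int_0^{\pi/2}\frac{d\theta}{\cos\theta+\sin\theta}=2\sqrt\pi\log(1+\sqrt2).
\]
Taking expectations in \eqref{eq:mills} gives $\bar M(a)=2\int_0^1\varphi(ax)\,dx$. Therefore
\[
\int\bar M^2=\frac4{\sqrt{2\pi}}\int_0^1\!\!\int_0^1\frac{dx\,dy}{\sqrt{x^2+y^2}}=\frac{8\log(1+\sqrt2)}{\sqrt{2\pi}}=\frac{2\sqrt2}\pi\,c_0 .
\]
This proves \eqref{eq:total} and \eqref{eq:train}.\qed

\section{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:both}}\label{app:laws}

We use the approximation theorem \citep[Theorem 3.2]{bill}: if $U_{n,A}\overset d\to U_A$ for each $A$, $U_A\overset d\to U$, and $\lim_A\limsup_n\PP\{d(U_n,U_{n,A})>\epsilon\}=0$ for all $\epsilon>0$, then $U_n\overset d\to U$. It applies to conditional laws, because the expected bounded-Lipschitz distance between the conditional laws of $U$ and $U'$ is at most $\E\min(2,|U-U'|)$.

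The remainder in \eqref{eq:exp} is negligible in this sense. We analyze leading terms at a fixed $Z_1=z$ satisfying Assumption~\ref{a4}, and then integrate over $z$. Since $\omega(z)>0$, there is a point $(e_0,y_0)$ in the support of $\mu$ with $e_0(z)\ne0$.

\subsection{The limit when $m/\sqrt n\to\lambda\in(0,\infty]$}\label{app:limit}

Let $G$ be the Gaussian process on the centered functions in $L^2(\D)$ with mean zero and covariance $\langle h,h'\rangle=\int hh'\,d\D$. Put $K=G(\kappa_z)$. Independently, let $\Lambda$ be Gaussian white noise with intensity $\rho$ if $\lambda=\infty$. If $\lambda<\infty$, let it be $\lambda^{-1/2}$ times a compensated Poisson process with intensity $\lambda\rho$. For $\xi=(a,e,y)$ put
\[
F_\xi=y\,e(z)M(a+G(e)),\qquad F_\xi^\circ=F_\xi-y\,e(z)\bar M(a),\qquad\Xi=\int F_\xi\,d\Lambda,\qquad\Xi^\circ=\int F^\circ_\xi\,d\Lambda .
\]
The $L^2(\rho)$ and supremum norms of the integrands are bounded by constants that do not depend on $G$. Hence these integrals have all moments.

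\begin{lemma}\label{lem:limit}
Given $Z_1=z$, $(\Xi_n,K_n)\overset d\to(\Xi,K)$. If $c_n\to c\in[0,\infty)$, the law of $\Xi_n^\circ+c_nK_n$ given $\W$ converges in distribution to the law of $\Xi^\circ+cK$ given $\Lambda$.
\end{lemma}

\begin{proof}
Let $\xi_{nj}=(\sqrt n\,u(X_j),e_{X_j},Y_j)$, and let $\Lambda_n$ be $r_n$ times the centered counting measure of these points. Then $\Xi_n=\int F_{n,\xi}\,d\Lambda_n$, where $F_{n,\xi}$ uses $G_n$ in place of $G$. For every function $F$ we have $\E(\int F\,d\Lambda_n)^2\le\sqrt n\,\E F(\xi_{n1})^2$.

Partition $[-A,A]\times\mathcal E\times\{\pm1\}$ into finitely many cells $O_i$ of diameter at most $1/A$, with $\rho$-null boundaries. Choose $\xi_i\in O_i$, and replace $\Xi_n$ by $\sum_iF_{n,\xi_i}\Lambda_n(O_i)$. For large $n$ the mean squared error is $O(1/A)$. Outside the cells this follows from \eqref{eq:ell} and \eqref{eq:gam}. Inside, it holds because $M$ is Lipschitz, $\|G_n(e)-G_n(e')\|\le\sup|e-e'|$, and the cells have total intensity $O(A)$. The same bound holds for $\Xi_n^\circ$, $\Xi$ and $\Xi^\circ$.

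By Assumption~\ref{a2} and the normal or Poisson limit of multinomial counts, $(\Lambda_n(O_i))_i\overset d\to(\Lambda(O_i))_i$. Independently, $((F_{n,\xi_i})_i,K_n)\overset d\to((F_{\xi_i})_i,K)$, and the means of the $F_{n,\xi_i}$ converge. In particular, the law of $\sum_ix_{ni}F^\circ_{n,\xi_i}+c_nK_n$ converges to that of $\sum_ix_iF^\circ_{\xi_i}+cK$ whenever $x_n\to x$. The extended continuous mapping theorem gives both claims for the finite sums. Let $A\to\infty$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:both}(a).}
Here $\lambda=\infty$. Given $G$, the variable $\Xi$ is centered normal with variance $\int e(z)^2M(a+G(e))^2d\rho$. By translation invariance in $a$, this equals $c_0\omega^2(z)$, which does not depend on $G$. So $\Xi$ is independent of $K\sim\mathcal N(0,\tau^2(z))$. Apply \eqref{eq:exp} along subsequences on which $r_n/(r_n+r_n')$ converges.\qed

\subsection{Failure of normality}

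\begin{lemma}\label{lem:nonnormal}
The law of $\Xi^\circ+cK$ given $\Lambda$ is neither normal nor a point mass. This holds almost surely if $\lambda=\infty$, and with positive probability if $\lambda<\infty$.
\end{lemma}

\begin{proof}
The variable $F^\circ_{(0,e_0,y_0)}$ is not constant, and $\xi\mapsto F^\circ_\xi$ is continuous in $L^2$. Hence, for a small neighborhood $O$ of $(0,e_0,y_0)$, the average $\bar F=\rho(O)^{-1}\int_OF_\xi^\circ\,d\rho$ is bounded and not constant. Such a variable is not normal, so $\operatorname{cum}_k(\bar F)\ne0$ for some $k\ge3$. Here $\operatorname{cum}_k$ is the $k$th cumulant with respect to $G$. We show that $\operatorname{cum}_k(\Xi^\circ+cK)\ne0$.

Let $\lambda=\infty$. The normal variable $\Lambda(O)$ is independent of $\Lambda'=\Lambda-\Lambda(O)\rho(\cdot\cap O)/\rho(O)$, and
\begin{equation}\label{eq:split}
\Xi^\circ+cK=\Lambda(O)\bar F+R,
\end{equation}
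where $R$ depends only on $(\Lambda',G)$. Given $\Lambda'$, the cumulant is a polynomial in $\Lambda(O)$ with leading coefficient $\operatorname{cum}_k(\bar F)$. It is therefore almost surely nonzero.

Let $\lambda<\infty$. Then $\Xi^\circ+cK=\lambda^{-1/2}\sum_{i\le I}F^\circ_{\xi_i}+R$. Here $I$ is Poisson, the $\xi_i$ are i.i.d.\ from $\rho$ normalized on $O$, and $R$ depends only on $G$ and the points outside $O$. These ingredients are independent. Suppose the cumulant vanished almost surely. Since $\PP(I=j)>0$, it would vanish almost surely with $I$ replaced by any fixed $j$. Divide by $j^k$ and let $j\to\infty$. By the law of large numbers, $j^{-1}\sum_{i\le j}F^\circ_{\xi_i}\to\bar F$ in $L^k$. We get $\operatorname{cum}_k(\bar F)=0$, a contradiction.
\end{proof}

\paragraph{Proof of necessity in Theorem~\ref{thm:fixed}(a), and of (b).}
If the minimum in (a) does not tend to zero, then along a subsequence $m/\sqrt n\to\lambda\in(0,\infty]$ and $r_n'/r_n\to c<\infty$. Let $\mathcal N_\epsilon$ be the weak closure of the set of laws within Kolmogorov distance $\epsilon$ of the normal family. Center \eqref{eq:exp} over $Z_2,\dots,Z_n$. Lemma~\ref{lem:limit} and the portmanteau theorem give
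\[
\limsup_n\PP(\Delta_n\le\epsilon)\le\PP\{\mathrm{Law}(\Xi^\circ+cK\mid Z_1,\Lambda)\in\mathcal N_\epsilon\}.
\]
A law that lies in every $\mathcal N_\epsilon$ is a weak limit of normal laws, so it is normal or a point mass. By Lemma~\ref{lem:nonnormal}, the right side decreases to a limit below $1$ as $\epsilon\downarrow0$. This proves necessity. If $\lambda=\infty$, that limit is $0$. Under the conditions of (b), every subsequence has a further subsequence of this kind, which proves (b).\qed

\paragraph{Proof of Theorem~\ref{thm:fixed}(c).}
The laws $\D^n$ and $\D_{n,h}^n$ are mutually contiguous by local asymptotic normality \citep[Chapters 6--7]{vdv}. The likelihood ratio has second moment at most $\exp\langle h,h\rangle$. By Cauchy--Schwarz, the $L^2$ errors in \eqref{eq:exp} and in the proof of Lemma~\ref{lem:limit} remain small in $L^1$ when $Z_2,\dots,Z_n$ are drawn from $\D_{n,h}$. Under that law, the finite-dimensional limit of $G_n(e)$ is $G(e)+\langle e,h\rangle$.

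Use the same cells for both laws. The proof of Lemma~\ref{lem:limit} then gives $(\mathcal L_{n,0},\mathcal L_{n,h})\overset d\to(\mathcal L_0,\mathcal L_h)$, where $\mathcal L_h$ is the symmetrization of the law, given $(Z_1,\Lambda)$, of
\[
\Xi_h=\int y\,e(Z_1)\,M\big(a+G(e)+\langle e,h\rangle\big)\,d\Lambda .
\]
Fix any $(e_0,y_0)$ in the support of $\mu$. Take $h=te_0$, with $t$ so large that $\Var M(N+t)<\Var M(N)$. The event $e_0(Z_1)\ne0$ has positive probability. On it, split both $\Xi_0$ and $\Xi_h$ as in \eqref{eq:split}. For a sufficiently small $O$, the difference of their conditional variances is a quadratic polynomial in $\Lambda(O)$ with nonzero leading coefficient. Hence $\PP(\mathcal L_0\ne\mathcal L_h)>0$.

By contiguity, an estimator with both consistency properties would be consistent for both $\mathcal L_{n,0}$ and $\mathcal L_{n,h}$ under $\D^n$. This would force $\mathcal L_0=\mathcal L_h$ almost surely.\qed

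\subsection{The outer ranges}

\paragraph{Proof of sufficiency in Theorem~\ref{thm:fixed}(a).}
By passing to subsequences, it suffices to treat $r_n\ll r_n'$ and $1\ll m\ll\sqrt n$. In the first case $T^\circ V_m/r_n'=K_n+o_{L^2}(1)$. Its conditional law tends in probability to $\mathcal N(0,\tau^2(Z_1))$. This limit is continuous, so $\Delta_n\to0$.

In the second case put $a_j=m\,u(X_j)$ and $e_j=e_{X_j}$. By Assumption~\ref{a2}, the points $(a_j,e_j,Y_j)$ converge to a Poisson process $\Pi$ with intensity $\rho$. We claim that
\begin{equation}\label{eq:small}
\frac{\sqrt n}m\,T^\circ V_m=G_n(h_n)+o_P(1),\qquad h_n:=-\sum_{j=1}^m\frac{Y_j\,e_j(Z_1)}{a_j|a_j|}\,e_j .
\end{equation}
With probability $1-O(1/A)$, no index has $|a_j|<1/A$. By Lemma~\ref{lem:point}(a) and \eqref{eq:ell}, the indices with $|a_j|>A$ contribute $O(1/A)$ in $L^1$ to each side and to $\sup|h_n|$. The expected number of other indices is $O(A)$, and Lemma~\ref{lem:point}(c) applies to them uniformly. This proves \eqref{eq:small}. It also shows that $h_n$ converges in law, in the supremum norm, to
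\[
h_\infty=-\sum_{(a,e,y)\in\Pi}\frac{y\,e(Z_1)}{a|a|}\,e .
\]
Given $Z_1=z$, the variable $\langle h_\infty,e_0\rangle$ is infinitely divisible. Its L\'evy measure is infinite, since $e(z)\langle e,e_0\rangle\neq0$ for $e$ near $e_0$. Such a law has no atoms \citep[Theorem 27.4]{sato}. Consequently $\langle h_n,h_n\rangle$ is bounded away from zero in probability, while $\sup|h_n|=O_P(1)$. The Berry--Esseen theorem for $G_n(h_n)$, given $(Z_1,\W)$, and \eqref{eq:small} now give $\Delta_n\to0$.\qed

\paragraph{Proof of Theorem~\ref{thm:both}(b).}
By \eqref{eq:small}, redrawing the other training points changes $n\nu'_{n,m}$ by $O_P(m/\sqrt n)=o_P(1)$. We may therefore keep them. The difference is then $m^{-1}\sum_j(Tv_{W_j}-Tv_{W_j'})$.

Split both samples into the same three ranges as above. The contributions from $|a|>A$ have equal means given $B$, so their difference has second moment $O(1/A)$ by Lemma~\ref{lem:point}(a) and \eqref{eq:ell}. By Lemma~\ref{lem:point}(c), the middle range converges to the difference of two independent copies of $\sum_\Pi y\,e(z)|a|^{-1}\one\{1/A\le|a|\le A\}$. The characteristic function of this difference is
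\[
\exp\Big\{-2\int_{1/A\le|a|\le A}\Big(1-\cos\frac{t\,e(z)}a\Big)d\rho\Big\}.
\]
Since $\int_\R\{1-\cos(c/a)\}\,da=\pi|c|$, it tends to $\exp\{-2\pi|t|\int|e(z)|\,d\mu\}$ as $A\to\infty$.\qed

\section{Proofs of Theorems~\ref{thm:ci} and~\ref{thm:mc} and Proposition~\ref{prop:extra}}\label{app:ci}

\paragraph{Proof of Theorem~\ref{thm:ci}.}
Let $U_n=(\sqrt n/m)\sum_j\Gamma_n(W_j)^2$. By \eqref{eq:ell} and \eqref{eq:gam}, $\E\Var(U_n\mid B)\le C\sqrt n/m\to0$. Given $Z_1=z$, the partition used for Lemma~\ref{lem:limit} shows that
\[
\E[U_n\mid B]=\sqrt n\,\E_W\Gamma_n(W)^2\overset d\to\int F_\xi^2\,d\rho=c_0\omega^2(z).
\]
The limit is constant, so $U_n\to c_0\omega^2(Z_1)$ in probability. The sample mean of the $n^{1/4}\Gamma_n(W_j)$ is $O_P(n^{-1/4}\log n)$. By \eqref{eq:val}, the empirical mean square of $n^{-1/4}Tv_{W_j}-n^{1/4}\Gamma_n(W_j)$ is $o_P(1)$. Hence $n^{3/2}S_{\rm val}^2\to c_0\omega^2(Z_1)$ in probability.

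Next apply Theorem~\ref{thm:exp} to each block, with $b$ in place of $n$. Since $b^{3/2}\le\sqrt n\ll m$, the validation term is negligible. Up to a common shift, $b^{3/2}/\log b$ times the $l$th block value equals $K_b^{(l)}+o_{L^2}(1)$, uniformly in $l$. Given $Z_1$, the $K_b^{(l)}$ are i.i.d.\ and centered, with variance $\tau^2(Z_1)$. Their squares are uniformly integrable, because they converge in law to a normal variable with that same variance. The weak law of large numbers gives $b^3S_{\rm tr}^2/\log^2b\to\tau^2(Z_1)$.

Thus $\hat\sigma/\sigma_n\to1$ in probability, and Theorem~\ref{thm:both}(a) gives the coverage.\qed

\paragraph{Proof of Theorem~\ref{thm:mc}.}
For a uniform coalition $S$ of size $s$, the mean of $(\one\{1\in S\}-s/n)\{V(S)-V(B)\}$ given the data is $s(n-s)n^{-2}D_sV$. So $\hat\nu(V)$ is unbiased for $\nu(V)$, by \eqref{eq:layers}. By exchangeability, $d_s(V):=\|V(S)-V(B)\|$ is the same for all $S$ of size $s$. Therefore
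\[
n^2\|\hat\nu(V)-\nu(V)\|^2\le\frac{2nH}L\sum_{s=1}^{n-1}d_s(V)^2 .
\]
Assumptions~\ref{a1} and~\ref{a2} give $d_s(v_W)^2\le C\,\E\{1+s\min(u(X)^2,1)\}^{-3}\le Cs^{-1/2}$. With Assumption~\ref{a3} and $m\ge\sqrt n$, this gives $d_s(V_m)^2\le d_s(V_\infty)^2+d_s(v_W)^2/m\le C/s$.

The displayed bound is thus $O(n\log^2n/L)=o(r_n^2)$ for $V_m$, so the error in the center of the interval is negligible. For $v_W$ it is $O(n^{3/2}\log n/L)=o(\sqrt n)$, so \eqref{eq:val} holds with $n\hat\nu(v_W)$ in place of $Tv_W$. The proof of Theorem~\ref{thm:ci} now applies unchanged.\qed

\paragraph{Proof of Proposition~\ref{prop:extra}.}
By \eqref{eq:Ds}, $\E[D_sV_\infty\mid Z_1]$ is the first Hoeffding kernel of $V_\infty$ at size $s$. It does not depend on $n$, and by Assumption~\ref{a3} it equals $g_1(Z_1)/s+O_{L^2}(s^{-3/2})$. Also $\E[V_\infty(B)\mid Z_1]=b_0+O_{L^2}(1/n)$. Summing in \eqref{eq:layers} proves the first claim.

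The statistic $\bar T_k$ is the average of $k\,\nu(Z_1;V_m,B')$ over the subsets $B'\subseteq B$ of size $k$ that contain $Z_1$. Apply \eqref{eq:dec} to each $B'$. Use the triangle inequality for the first term and the U-statistic variance bound for the second. This gives
\[
\|\bar T_k-k\nu_k^*\|\le C\big(k^{1/4}m^{-1/2}+n^{-1/2}\log k\big).
\]
The extrapolation is exact for sequences of the form $g_1\log k+g_0$. Its error is therefore at most $C\log n\,(k^{-1/2}+k^{1/4}m^{-1/2}+n^{-1/2}\log k)=O(m^{-1/3}\log n)$.\qed

\section{Proof of Proposition~\ref{prop:logit}}\label{app:logit}

\paragraph{Expansion of the estimator.}
Let $Q_s$ be the objective on $s$ points divided by $s$, and let $Q$ be its population limit. In both cases $Q$ is strictly convex and coercive. It has a minimizer $\theta_0$, and $\mathbf H=\nabla^2Q(\theta_0)$ has a bounded inverse. The population score is $f_0=\langle\theta_0,\Psi\rangle$.

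The derivatives of the logistic loss of orders one to four are bounded in Hilbert--Schmidt norm, uniformly in $(z,\theta)$. Let $\epsilon_s$ be the sum of the operator norms of $\nabla^j(Q_s-Q)(\theta_0)$ for $j=1,2,3$. Hoeffding's inequality in Hilbert space \citep{pinelis} gives $\PP(\epsilon_s>t)\le C\exp(-cst^2)$.

When $\epsilon_s$ is below a small constant, $Q_s$ is strongly convex on a fixed ball around $\theta_0$. It then has a unique minimizer, and $|\hat\theta-\theta_0|\le C\epsilon_s$. Put $\theta_1=-\mathbf H^{-1}\nabla Q_s(\theta_0)$. Taylor expansion of $\nabla Q_s(\hat\theta)=0$ gives
\begin{equation}\label{eq:theta}
\hat\theta-\theta_0=\theta_1-\mathbf H^{-1}\big\{(\nabla^2Q_s(\theta_0)-\mathbf H)\theta_1+\tfrac12\nabla^3Q(\theta_0)[\theta_1,\theta_1]\big\}+O(\epsilon_s^3).
\end{equation}
Here $\theta_1=s^{-1}\sum_i\psi(Z_i)-\gamma_0\mathbf H^{-1}\theta_0/s$, where
\[
\psi(x,y)=\mathbf H^{-1}\Big[\Big(\one\{y=1\}-\frac1{1+\exp(-f_0(x))}\Big)\Psi(x)-\gamma_1\theta_0\Big]
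\]
is bounded and centered. The excluded event has exponentially small probability.

\paragraph{Assumption~\ref{a1}.}
Let $\varsigma(x)^2=\Var\langle\Psi(x),\psi(Z)\rangle$. Conditioning on the features bounds it below by $\E[\eta(X)(1-\eta(X))\langle\Psi(x),\mathbf H^{-1}\Psi(X)\rangle^2]$. This is positive for $x\in\mathcal X$, because the inner product is positive when $X$ is near $x$. By continuity, $\varsigma$ is bounded away from zero on $\mathcal X$. Put $u=f_0/\varsigma$ and $e_x=\langle\Psi(x),\psi\rangle/\varsigma(x)$. The map $x\mapsto e_x$ is continuous in the supremum norm, so its image $\mathcal E$ is compact. Both conditions follow from \eqref{eq:theta} and the tail bound for $\epsilon_s$.

\paragraph{Assumption~\ref{a2}.}
Near the boundary, use $f_0$ as one coordinate. Dominated convergence gives the required limit. The measure $\mu$ is the image under $(x,y)\mapsto(e_x,y)$ of
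\[
\varsigma(x)\,p(x)\,\PP(Y=y\mid X=x)\,|\nabla f_0(x)|^{-1}\,dS(x),
\]
where $dS$ is surface measure on $\{f_0=0\}$. It is finite and nonzero.

\paragraph{Assumption~\ref{a3}.}
The population accuracy at $\theta$ is
\[
R(\theta)=\PP(Y=-1)+\int\one\{\langle\theta,\Psi\rangle>0\}\,(2\eta-1)\,p\,dx .
\]
By the implicit function theorem, the boundary is locally a graph that is $C^2$ jointly in $\theta$ and the remaining coordinates. Since $(2\eta-1)p$ is $C^1$ with compact support, a partition of unity shows that $R$ is $C^2$ near $\theta_0$.

Insert \eqref{eq:theta} into the second-order expansion of $R$. The remainder is $o(\epsilon_s^2)+O(\epsilon_s/s+s^{-2})$, which is $o_{L^2}(1/s)$. The quadratic terms have the form $s^{-2}\sum_{i,j}k(Z_i,Z_j)$, with $k$ bounded and centered in each argument. Their diagonal equals a constant over $s$, plus $O_{L^2}(s^{-3/2})$. Symmetrizing the rest gives $g_2$, and $g_1=\langle\nabla R(\theta_0),\psi\rangle$.

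\paragraph{Assumption~\ref{a4}.}
In the correctly specified linear model, $2\eta-1=\tanh(f_0/2)$. Differentiating $R$ gives
\[
\nabla R(\theta_0)=0,\qquad\nabla^2R(\theta_0)=-\frac1{2|\nabla f_0|}\int_{\{f_0=0\}}\Psi\Psi^\top p\,dS .
\]
Thus $g_1=0$ and $\kappa_z=\psi(z)^\top\nabla^2R(\theta_0)\,\psi$, and the covariance of $\psi$ is nonsingular. An affine function that vanishes on a relatively open part of $\{f_0=0\}$ is a multiple of $f_0$. Hence $\omega(z)$ or $\tau(z)$ can vanish only if $\psi(z)$ is parallel to $\theta_0$. But $\psi(x,y)$ is a nonzero multiple of $\mathbf H^{-1}(1,x)$, which is parallel to $\theta_0$ for at most one $x$.\qed

\end{document}
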